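# Post-processing Cumulative Hierarchical Census Counts: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fioretto, Van Hentenryck, and Zhu release group-size counts over a geographic hierarchy by adding noise and computing the nearest consistent integer table in polynomial time. Cumulative counts halve the noise scale, but their table must also be monotone. This paper determines how closely the nearest such table can be approached in polynomial time, in the worst case over noisy inputs. With two levels it can be found exactly. With any fixed number $L\ge3$ of levels, $N$ group sizes, and $q$ regions at level $L-2$, *it is NP-hard to come within an additive $c\sqrt{qN\log N}$ of the optimal Euclidean distance, and a randomized algorithm comes within $O(\sqrt{qN\log N})$ in expectation*. Hardness at scale $\sqrt{qN}$ persists when no count is perturbed by more than one. The chain-based mechanism previously proposed as an exact solver solves a different program. At its specified noise scale, its privacy loss is at least $\epsilon/L$ times the number of leaves minus the number of their parents.

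## 1 Introduction

A census bureau publishes the number of households of each size in every county, in every state, and in the nation. Differential privacy requires noise in these numbers, while their users expect non-negative integers that add up across levels. Fioretto, Van Hentenryck, and Zhu [1] meet both demands by integer least squares, which they solve with a polynomial-time dynamic program.

They also consider *cumulative* counts, which record the number of groups of size at most $i$. These have sensitivity one per level instead of two. Their post-processing program, Model 2 of [1], adds monotonicity constraints, and the natural dynamic program then has exponentially large cost tables. That work therefore offers an approximate method without a guarantee, and a chain-based method presented as exact.

This paper shows that the polynomial-time result cannot be extended to Model 2 with three or more levels unless P = NP. It also identifies, up to a constant factor, the loss that efficient algorithms must accept.

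**Paper Contributions.**

1. For every fixed $L\ge3$, additive error $c\sqrt{qN\log N}$ is NP-hard to achieve. For nation, states, and counties, this is $c\sqrt{N\log N}$.
2. For fixed $L$, a randomized polynomial-time algorithm matches this bound in expectation, however many regions the two lowest levels contain. Two levels can be solved exactly.
3. Changing the queries does not avoid the hardness. With public county totals, every injective integer linear query of sensitivity one leads to the same program. The chain queries of [1] have much larger sensitivity than their noise accounts for.

**Paper Organization.** Section 2 specifies the problem and Section 3 lists the known results used. Sections 4 and 5 present the lower bound and the algorithm. Section 6 examines other queries, Section 7 discusses related work, and Section 8 concludes. All proofs are in the appendix.

## 2 Problem Specification

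The regions $\mathcal R$ form a tree with root $\top$ at level $1$ and all leaves at level $L$. Let $\mathcal R_\ell$ be the set of regions at level $\ell$. Regions at levels $L$, $L-1$, and $L-2$ are called *counties*, *states*, and *nations*, and $q=|\mathcal R_{L-2}|$. There are $N\ge2$ group sizes and a public total of $G$ groups.

A *fractional table* is a real array $x=(x^r_i)_{r\in\mathcal R,\,i\in[N]}$ with

$$
0\le x^r_1\le\dots\le x^r_N,\qquad x^r=\sum_{r'\in ch(r)}x^{r'}\ \text{ for non-leaves } r,\qquad x^\top_N=G .
$$

A *table* is a fractional table with integer entries. Given an integer array $t$ of noisy cumulative counts, Model 2 of [1] asks for a table attaining

$$
d^*=\min_{\text{tables }x}\|x-t\|,
$$

where $\|\cdot\|$ is the Euclidean norm. The *additive error* of a table $x$ is $\|x-t\|-d^*$. The entries of $t$ are called *targets*, and the *cost* of a set of entries is the sum of their squared deviations from their targets.

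Polynomial time means polynomial in $|\mathcal R|$, $N$, $G$, and the bit length of $t$. Randomized algorithms may toss coins of rational bias. Logarithms are in base two.

## 3 Preliminaries

**Fact 1** (Guruswami [2], in the form of [3, Lemma 3.2]). *There is a constant $\gamma>0$ for which the following is NP-hard. Given four-element subsets of $[k]$, with each element in one, two, or three of them, distinguish two cases:*

- *YES: some $b\in\{0,1\}^k$ has exactly two ones in every set;*
- *NO: every $b\in\{0,1\}^k$ fails this condition on at least $\gamma k$ sets.*

**Fact 2** (Edmonds; see [4, Chapter 41]). *The incidence matrix of a union of two laminar families is totally unimodular.*

**Fact 3** (Gale [5]). *A network whose net supplies sum to zero has a feasible flow if and only if the net supply of every vertex set is at most the capacity leaving it.*

**Fact 4** (Srinivasan [6]). *Given rationals $f_r\in[0,1]$ with integer sum, one can sample in polynomial time bits $I_r$ with means $f_r$, constant sum, and non-positive pairwise covariances.*

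## 4 A Lower Bound for Cumulative Post-processing

**Theorem 1.** *There is a constant $c>0$ such that, for every fixed $L\ge3$:*

1. *it is NP-hard to compute a table with additive error at most $c\sqrt{qN\log N}$;*
2. *it is NP-hard to achieve additive error $c\sqrt{qN}$, even given a table that differs from $t$ by at most one in every entry.*

*Both statements also hold if the county totals are prescribed. For $L\ge4$, the number $q$ may be any prescribed positive integer constant or power of $N$.*

*The key idea is that a state can store one bit across all group sizes and reveal it at chosen sizes only.* One county carries the bit, and a second county cancels it wherever it should stay hidden. The nation then observes chosen sums of bits.

### 4.1 The Construction

Take an instance of Fact 1. By taking disjoint copies, assume that $k$ is large. Each set meets at most eight others, so the sets can be given nine colors with sets of the same color disjoint. Let $\lambda$ be a power of two with $2\le\lambda\le\sqrt k$.

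Take four-wise independent uniform bits $\xi_{a,C}$, one for each *phase* $a\in\{0,\dots,\lambda-1\}$ and set $C$, on a uniform sample space of size $\mathrm{poly}(k)$ [7]. A *trial* is a color together with a point of this space. Number the trials $\omega=1,\dots,W$, and put $n=2W$ and $N=(n+1)\lambda$.

The nation has a state $s=(a,g)$ for each phase $a$ and element $g\in[k]$. The *blocks* of this state are the size intervals $(a+(j-1)\lambda,\ a+j\lambda]$ for $j\in[n]$. Block $2\omega$ is *open* if $g$ lies in a set $C$ that has the color of trial $\omega$ and has $\xi_{a,C}=1$ in that trial. All other blocks are *closed*.

Each state has two counties. For $b\in\{0,1\}$, its *codeword* consists of the following three non-decreasing rows.

| Row | Before the blocks | Closed block $j$ | Open block $j$ | After the blocks |
|---|---|---|---|---|
| carrier county | $0$ | $b$ | $b$ | $1$ |
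| filler county | $0$ | $j-b$ | $j$ | $n+1$ |
| state | $0$ | $j$ | $j+b$ | $n+2$ |

Set $G=\lambda k(n+2)$ and define the targets as follows.

- An entry that does not depend on $b$ has its codeword value as target.
- The other entries form *runs*: the union of all blocks for the carrier, and single blocks for the other two rows. On the first half of a run, the target is the larger of the two codeword values. On the second half it is the smaller.
- The target of the nation is the sum of the state rows evaluated at $b=1/2$. It is integral because, for each phase and each $j$, the number of states whose block $j$ is open is a multiple of four.

**Example 1.** Take $\lambda=2$, phase $0$, and one closed block followed by one open block. The targets are $(1,1,0,0,1,1)$ for the carrier, $(1,0,2,2,3,3)$ for the filler, and $(1,1,3,2,4,4)$ for the state. The two codewords have state rows $(1,1,2,2,4,4)$ and $(1,1,3,3,4,4)$. Each codeword costs $4$.

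Finally, *barriers* discourage jumps inside a block. Let

$$
P(d)=\left\lceil\sqrt{\lambda\min(d,\lambda-d)}\right\rceil\qquad(0\le d\le\lambda).
$$

In every block, add $\rho_d=P(d)-P(d-1)$ to the state's target at the $d$-th position. All numbers in the construction are polynomial in $k$.

### 4.2 The Cost of Leaving the Codewords

**Lemma 1.** *The two codewords of a state $s$ have the same cost $F_s=O(N\log\lambda)$. For every table there is a bit $b_s$ such that the three rows of $s$ cost at least*

$$
F_s+\|\delta^s\|_1+2\Pi_s,\qquad \Pi_s=\sum_{\text{blocks}}\ \sum_{d=1}^{\lambda-1}P(d)\,(\delta^s_{d+1}-\delta^s_d).
$$

*Here $\delta^s$ is the state's row minus its row in codeword $b_s$, and $d$ indexes positions within a block. Without barriers, the bound holds with $F_s=n\lambda$ and without the last term.*

A table may still leave the codewords in order to satisfy the nation. A test vector bounds what this can gain. The *window* of trial $\omega$ is $((2\omega-1)\lambda,\,2\omega\lambda]$. For each dyadic subinterval $I$ of a window with $|I|\ge2$, let $H_I$ equal $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere. For signs $\sigma_I$, put

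$$
u=\frac1{10}\sum_I\sigma_I\sqrt{\lambda/|I|}\;H_I .
$$

**Lemma 2.** *For all signs, $\|u\|^2\le W\lambda^2/100$, and every state satisfies $|\langle u,\delta^s\rangle|\le\|\delta^s\|_1+2\Pi_s$.*

**Lemma 3.** *In the NO case, choose any codewords, and let $D$ be the sum of their state rows minus the nation's target. For suitable signs,*

$$
\langle u,D\rangle\ \ge\ \frac{W\lambda^{3/2}\sqrt{\gamma k}\,\log\lambda}{1080}.
$$

Each of the $\log\lambda$ scales contributes equally to Lemma 3, while the barriers raise the optimal distance by a factor of only $O(\sqrt{\log\lambda})$. The quotient is the factor $\sqrt{\log N}$ in Theorem 1.

## 5 A Matching Polynomial-Time Algorithm

**Theorem 2.** *For $L=2$, an optimal table can be computed in polynomial time. For $L\ge3$, a randomized polynomial-time algorithm always returns a table, and its expected additive error is*

$$
O\!\left(\sqrt{qN}\,\big(\sqrt{\log N}+L\big)\right).
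$$

By Theorem 1 and Markov's inequality, this worst-case guarantee is optimal up to a constant factor for every fixed $L\ge3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm reads only $t$ and public information, so it preserves privacy. It has three phases.

### 5.1 The Sampling Phase

The first phase makes the two lowest levels integral at no loss in expectation.

**Lemma 4.** *For $L\ge2$, one can compute in polynomial time, for each state, an explicit distribution on consistent non-decreasing integer rows for that state and its counties. Sample $x$ from these distributions independently, and let $\bar x$ be its mean, extended upward by summation. Then:*

1. *$\bar x$ is a fractional table, and each sampled entry takes at most two consecutive values in $[0,G]$;*
2. *the array $y$ that equals $x$ on the two lowest levels and $\bar x$ above them has $\mathbb E\|y-t\|^2\le d^{*2}$;*
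3. *in each nation, at most $N$ states have a distribution that is not a point mass.*

### 5.2 The Repair Phase

The sampled states need not add up to their nation's row in $\bar x$. The second phase removes the difference by changing the sizes of fractions of groups. *A correction of size $\sqrt m$ shared among $m$ states has Euclidean norm one.* The difficulty is that a state can only move groups from sizes where it has them. The repair therefore splits the difference into $O(\log N)$ scales, measured by how many states have groups in a size interval.

**Lemma 5.** *Fix a nation $v$, and let $V^v_i$ be the variance of the sum of its sampled state entries at size $i$. From $x$ one can compute in polynomial time non-negative, non-decreasing real rows $z^r$ for its counties that sum to $\bar x^v$. With state rows defined by summation, they satisfy, for every $i$,*

$$
\mathbb E\sum_r(z^r_i-x^r_i)^2=O(\log N),\qquad \mathbb E\sum_r|z^r_i-x^r_i|=O\big(\sqrt{V^v_i}\big),
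$$

*where $r$ ranges over the states and counties of $v$.*

### 5.3 The Rounding Phase

The second bound in Lemma 5 says that $z$ is nearly integral, so unbiased rounding is now cheap.

**Lemma 6.** *From a rational fractional table $z$, one can sample in polynomial time a table $\hat x$ with*

$$
\mathbb E\|\hat x-t\|^2\le\|z-t\|^2+2L\sum_{r\in\mathcal R_L}\sum_{i}\operatorname{dist}(z^r_i,\mathbb Z).
$$

## 6 Other Queries for Reduced Sensitivity

One might hope that different queries combine sensitivity one with tractable post-processing. Let $\mathbf e_{r,i}$ denote the histogram of a single group of size $i$ in region $r$.

**Theorem 3.** *Let $Q$ be an injective integer matrix acting on the histograms of one level, with $\|Q(\mathbf e_{r,i}-\mathbf e_{r,i+1})\|_1\le1$ for all $r$ and $i<N$. When the region totals are fixed, the non-constant answers of $Q$ are exactly the cumulative counts with $i<N$, up to order, signs, and additive constants.*

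Hence, with such a query at each level and public county totals, exact least-squares post-processing is NP-hard for $L\ge3$.

The chain-based mechanism of [1, Section 9.2] uses other queries. It lists the pairs (size, region) by size, and within each size in post-order. Each chain entry is a running sum over the pairs of its level, and receives independent geometric noise of scale $L/\epsilon$. When a group in the first county grows from size one to size two, the size-one entry of *every* region decreases. Post-processing does not hide this change.

**Theorem 4.** *Let $L,N\ge2$. With noise of scale $L/\epsilon$, the chain-based mechanism is not $\epsilon'$-differentially private for any*

$$
\epsilon'<\big(|\mathcal R_L|-|\mathcal R_{L-1}|\big)\,\epsilon/L .
$$

**Example 2.** For three levels with 52 states and 3,144 counties, as in [1], the worst-case privacy loss exceeds $1030\,\epsilon$. The other mechanisms of [1] do not use chain queries and are not affected by Theorem 4.

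## 7 Related Work

Kuo et al. [8] introduced the hierarchical group-size problem. They fit each region by isotonic regression and reconcile the levels by matching groups. The joint program studied here is that of [1], which gives neither a hardness proof nor an approximation guarantee for it.

Least-squares consistency for private hierarchies goes back to Hay et al. [9]. Recent work computes optimal linear estimates at census scale [10] and gives unbiased consistent integer estimates without non-negativity [11]. These results do not address optimality over monotone integer tables. Hardness is known for other problems, including three-way tables with prescribed margins [12] and integral sum-based smoothing on directed acyclic graphs [13].

Several ideas used here come from elsewhere. Amplifying set splitting to a square-root discrepancy gap is due to Charikar, Newman, and Nikolov [14]. The multiscale test vector and multiscale transport follow the approach to random matching of Ajtai, Komlós, and Tusnády [15]. Unbiased rounding under two laminar families appears in Budish et al. [16], and part 3 of Lemma 4 is the Shapley–Folkman argument. The new ingredients are the two-county gadget with its barriers and the repair that spreads each scale over many states.

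## 8 Conclusions

Cumulative post-processing can be solved exactly with two levels. With any fixed larger number of levels, its polynomial-time additive error is $\Theta(\sqrt{qN\log N})$ in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The lower bound concerns worst-case hierarchies and inputs, and does not establish hardness for typical geometric noise. Its logarithmic factor uses perturbations that grow with $N$. For perturbations of size one, the results leave a gap between $\sqrt{qN}$ and $\sqrt{qN\log N}$. The constants in the algorithm are large and have not been optimized.

## A Missing Proofs

### A.1 The Lower Bound

**Proof of Lemma 1.** First omit the barriers. Each codeword is off by one on half of every run, so it costs $n\lambda$.

Consider any table, and let $A_i$ be the carrier's entries. Set $b_s=0$ if $A$ is zero at the last position of the first half of its run, and $b_s=1$ otherwise. In the first case, $A$ is zero on the whole first half. In the second case, $A_i\ge1$ on the whole second half, where $A_i^2\ge1+|A_i-1|$. On the remaining half, use $w^2\ge|w|$ for integers $w$. In both cases the run costs at least

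$$
n\lambda/2+\sum_{i\text{ in the run}}|A_i-b_s| .
$$

Each block contains one further run. Pair its positions $d$ and $d+\lambda/2$. A non-decreasing row cannot match both targets of a pair, so these runs cost at least $n\lambda/2$ in total.

Outside the open blocks, $|\delta^s_i|$ is at most the cost of the state's entry. In an open block, it is at most $|A_i-b_s|$ plus the cost of the filler's entry. These state and filler entries lie in no run. The total cost is therefore at least $n\lambda+\|\delta^s\|_1$.

Now add the barriers. On a block where the state's row is $X$, the cost changes by a constant plus

$$
-2\sum_{d=1}^{\lambda}\rho_dX_d=2\sum_{d=1}^{\lambda-1}P(d)(X_{d+1}-X_d).
$$

Codewords are constant on blocks. These terms thus vanish for codewords and sum to $2\Pi_s$ in general.

Finally, $|\rho_d|\le1+\sqrt{\lambda/d}$ for $d\le\lambda/2$, and the second half is symmetric. Hence $\sum_d\rho_d^2=O(\lambda\log\lambda)$ and $F_s\le2n\lambda+2n\sum_d\rho_d^2=O(N\log\lambda)$. $\square$

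**Proof of Lemma 2.** The functions $H_I$ are orthogonal, and each window has $\lambda-1$ of them. This gives the norm bound.

Let $S$ be an interval of $d$ positions. For each length $\ell$, at most two functions $H_I$ with $|I|=\ell$ have non-zero sum over $S$. Each such sum has absolute value at most $\min(d,\ell/2)$. Summing the geometric series for $\ell\le2d$ and for $\ell>2d$ gives

$$
\Big|\sum_{i\in S}u_i\Big|\le\frac{\sqrt\lambda}{5}\sum_{\ell=2,4,\dots}\frac{\min(d,\ell/2)}{\sqrt\ell}\le\sqrt{\lambda d}. \tag{1}
$$

Fix a block of $s$. Let $\delta$ be the restriction of $\delta^s$ to it, and let $\Pi$ be its contribution to $\Pi_s$. The vector $\delta$ is non-decreasing. With $\beta=\delta_{\lambda/2}$,

$$
\delta-\beta\mathbf 1=-\sum_{d<\lambda/2}(\delta_{d+1}-\delta_d)\mathbf 1_{[1,d]}+\sum_{\lambda/2\le d<\lambda}(\delta_{d+1}-\delta_d)\mathbf 1_{(d,\lambda]} .
$$

The interval attached to $d$ has length $\min(d,\lambda-d)\le P(d)$, so $\|\delta-\beta\mathbf 1\|_1\le\Pi$. By (1), $|\langle u,\delta-\beta\mathbf 1\rangle|\le\Pi$ and

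$$
|\langle u,\beta\mathbf 1\rangle|\le\lambda|\beta|\le\|\delta\|_1+\Pi .
$$

The blocks of $s$ cover all windows, so summing over blocks completes the proof. $\square$

**Proof of Lemma 3.** Let $Y=\sum_j c_j\xi_j$ for four-wise independent uniform bits, and put $\beta=\sum c_j$ and $S=\sum c_j^2$. Then

$$
\mathbb E(2Y)^2=\beta^2+S,\qquad \mathbb E(2Y)^4\le\beta^4+6\beta^2S+3S^2\le3(\beta^2+S)^2 .
$$

Hölder's inequality $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$ gives

$$
\mathbb E|Y|\ge\sqrt{S/12}. \tag{2}
$$

Put $y_{a,C}=\sum_{g\in C}b_{(a,g)}-2$. In the NO case, $\sum_Cy_{a,C}^2\ge\gamma k$ for every phase $a$.

At position $d$ of window $\omega$, phase $a$ is in block $2\omega$ if $a<d$, and in the closed block $2\omega-1$ otherwise. The entry of $D$ there is $\sum_{a<d}\sum_C\xi_{a,C}\,y_{a,C}$, where $C$ ranges over the sets of the trial's color.

Fix the position of a dyadic interval $I$ of length $\ell$ relative to its window. Then

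$$
\langle H_I,D\rangle=\sum_{a,C}w_a\,y_{a,C}\,\xi_{a,C},\qquad w_a=\sum_{d>a}H_I(d).
$$

The non-zero weights $w_a$ are $1,2,\dots,\ell/2,\dots,2,1$, so $\sum_aw_a^2\ge\ell^3/12$. Apply (2) to each color and use subadditivity of the square root. The average of $|\langle H_I,D\rangle|$ over trials is at least

$$
\frac19\sqrt{\frac{\gamma k\,\ell^3}{144}}=\frac{\sqrt{\gamma k}\,\ell^{3/2}}{108}.
$$

Let $\sigma_I$ be the sign of $\langle H_I,D\rangle$. A window has $\lambda/\ell$ intervals of length $\ell$, each with weight $\frac1{10}\sqrt{\lambda/\ell}$. Each of the $\log\lambda$ lengths thus contributes at least $W\lambda^{3/2}\sqrt{\gamma k}/1080$. $\square$

**Proof of Theorem 1.** Let $L=3$ and $F=\sum_sF_s=O(\lambda kN\log\lambda)$. In the YES case, use a satisfying assignment in every phase. The codewords match the nation's target, so $d^{*2}\le F$.

In the NO case, take any table. Obtain bits from Lemma 1 and then $u$ from Lemma 3. Lemma 2 and the inequality $\|w\|^2\ge\langle u,w\rangle-\|u\|^2/4$ show that the table costs at least

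$$
F+\sum_s|\langle u,\delta^s\rangle|+\Big\|D+\sum_s\delta^s\Big\|^2\ \ge\ F+\langle u,D\rangle-\frac{\|u\|^2}4 .
$$

Since $\lambda\le\sqrt k$ and $k$ is large, $\|u\|^2/4$ is at most half the bound in Lemma 3. Also $W\lambda\ge N/3$. Hence $d^{*2}\ge F+\Gamma$, where $\Gamma=c_1N\sqrt{\lambda k}\log\lambda$ for a constant $c_1>0$. The optimal distances in the two cases differ by at least

$$
\sqrt{F+\Gamma}-\sqrt F\ge\frac{\Gamma}{2\sqrt{F+\Gamma}}=\Omega\big(\sqrt{N\log\lambda}\big).
$$

As $F$ is computable, a table whose additive error is at most half this gap decides the instance. For part 1, take the largest admissible $\lambda$. Then $\log\lambda=\Omega(\log N)$, because $N=\mathrm{poly}(k)$.

For part 2, take $\lambda=2$ and omit the barriers. Now $\|u\|_\infty\le1$, so $|\langle u,\delta^s\rangle|\le\|\delta^s\|_1$ and the same argument gives a gap $\Omega(\sqrt N)$. To obtain a nearby table, start from the codewords $b=0$. For each phase and each $j$, choose half the states whose block $j$ is open, and raise their filler and state rows by one on that block. The rows stay non-decreasing, the nation's target is met, and every entry is within one of its target.

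For $L\ge4$, place $q$ copies of the nation under a common parent, and add a path above it as needed. Multiply $G$ by $q$, and give each new region the sum of the nations' targets. The bounds become $qF$ and $q(F+\Gamma)$, which multiplies the gap by $\sqrt q$.

Every table exhibited above has county totals $1$ and $n+1$, so prescribing these totals does not affect the argument. $\square$

### A.2 The Algorithm

**Proof of Lemma 4.** Let $\psi$ be the piecewise linear function that agrees with $w^2$ at the integers. It is convex and $\psi(w)\ge w^2$. Minimize $\sum_{r,i}\psi(x^r_i-t^r_i)$ over fractional tables. All entries lie in $[0,G]$, so this is a linear program of polynomial size. An optimum $\tilde x$ has value at most $d^{*2}$.

Fix a state. Consider the polytope of non-negative county histograms whose county and state prefix sums lie between the floors and ceilings of the entries of $\tilde x$. The county prefixes form one laminar family and the state prefixes form another. By Fact 2, the polytope is integral. The constructive Carathéodory theorem writes the histograms of $\tilde x$ as a convex combination of polynomially many vertices.

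Under this distribution, each entry has expected cost $\psi(\tilde x^r_i-t^r_i)$. Using $\psi(w)\ge w^2$ on the upper levels gives parts 1 and 2.

For part 3, re-optimize the weights of these vertices within each nation. Minimize the expected cost, subject to the weights of each state summing to one and the nation's mean row staying fixed. With $k'$ states there are $k'+N$ equations, so a basic optimum has at most $k'+N$ positive weights. At most $N$ states then use more than one vertex, and parts 1 and 2 are preserved. $\square$

**Proof of Lemma 5.** Leave the deterministic states unchanged. Number the others $1,\dots,k$, where $k\le N$, and assume $k\ge1$. Pad each of their counties to $G$ groups with dummy groups of size $N+1$.

*Step 1: a distance between sizes.* Order the pairs (size, state) lexicographically and call them *steps* $1,\dots,K$, where $K=k(N+1)$. Each group is a unit of mass at its step. *Cut* $a\in\{0,\dots,K\}$ separates the first $a$ steps from the rest. Mass that is moved keeps its county and takes the size of its new step. Cumulative counts at size $i$ are therefore read at cut $ik$.

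Let $e(a)$ be the mass in the first $a$ steps minus its expectation, and let $V(a)=\mathbb E\,e(a)^2$. Then $e(0)=e(K)=0$ and $V(ik)=V^v_i$. Each $e(a)$ is a sum of $k$ independent centered variables bounded by one.

Let $m(a,b)$ be the number of states with a group between cuts $a$ and $b$, and let $p=\mathbb E\,m$. Both are pseudometrics and are monotone under inclusion of intervals. Also $p(a-1,a)\le1$. The explicit distributions make $p$ and $V$ computable.

The number $Y$ of groups of one state between two cuts takes at most three consecutive values. If it can be zero, then $Y\le2$. Otherwise $\Pr[Y\ge1]=1$. In both cases $\operatorname{Var}Y\le4\Pr[Y\ge1]$, and so

$$
\mathbb E\,(e(a)-e(b))^2\le4\,p(a,b). \tag{3}
$$

*Step 2: spreading one correction.*

**Claim.** *Suppose $f\ge0$, $f(0)=f(K)=0$, and $|f(a)-f(b)|\le\kappa\,m(a,b)$ for all cuts. Then mass can be moved rightward so that exactly $f(a)$ crosses each cut $a$. Each group gives up at most $\kappa$, and each state sends at most $\kappa$ across any cut. The same holds leftward.*

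To prove the claim, choose one group at each occupied step $a$. Let $a^+$ be the next occupied step of the same state, or $K$ if there is none. Allow the chosen group to send a total of at most $\kappa$ to the steps in $(a,a^+]$. Give each step $a$ the net supply $f(a)-f(a-1)$.

By Fact 3, it suffices to show that the supply of any set $S$ of steps is at most $\kappa$ times the number of chosen groups in $S$ that may send outside $S$. Split $S$ into maximal intervals $(a,b]$. If $b=K$, the interval has supply $-f(a)\le0$. Otherwise its supply is at most $\kappa\,m(a,b)$. Each of those $m(a,b)$ states has a last occupied step in the interval, and that step may send to $b+1\notin S$.

The flow therefore exists, and a maximum-flow computation finds it. A group at step $a$ sends only across the cuts in $[a,a^+)$, and these ranges are disjoint within a state. The leftward case is symmetric, which proves the claim.

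*Step 3: splitting the error into scales.* Let $\tau=\lceil C_0\log N\rceil$ for a large constant $C_0$. Put $\mu_j=4^j\cdot2304^2\,\tau$ for $0\le j\le J=\lceil\log N\rceil$.

Fix a scale $\mu=\mu_j$. Starting from $a_0=0$, let $a_l$ be the first later cut with $p(a_{l-1},a_l)\ge\mu$, for as long as one exists. Let $a_T$ be the last cut obtained. For $1\le l\le T$, define

$$
g_l(a)=\begin{cases}\min\{1,\ p(a_{l-1},a)/\mu\}&\text{if }a\ge a_{l-1},\\ 0&\text{otherwise,}\end{cases}
$$

and set $g_0=1$ and $g_{T+1}=0$.

The *hats* $\chi_l=g_l-g_{l+1}$ are deterministic, non-negative, and sum to one. At most two are non-zero at any cut. Each is $2/\mu$-Lipschitz for $p$, and its support has $p$-diameter at most $2(\mu+1)\le4\mu$.

Give each hat a coefficient. If $V\le\mu$ somewhere on its support, set $c_\chi=0$. Otherwise set $c_\chi=e(b)$ for a fixed cut $b$ in the support. By (3),

$$
\|c_\chi-e(a)\|_{L^2}\le5\sqrt\mu\qquad\text{whenever }\chi(a)\ne0, \tag{4}
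$$

where $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$.

Let $A_j=\sum_\chi c_\chi\chi$, summed over the hats of scale $j$. Since $V\le N\le\mu_J$, we have $A_J=0$. Telescoping gives

$$
A_0=\sum_{j<J}\ \sum_{\chi,\chi'}(c_\chi-c_{\chi'})\,\chi\chi',
$$

where $\chi$ has scale $j$ and $\chi'$ has scale $j+1$. Write each summand as $\alpha\phi$, with $\alpha=c_\chi-c_{\chi'}$ and $\phi=\chi\chi'$, and call it a *term* of scale $j$. Discard terms for which $\phi$ vanishes identically or both coefficients were set to zero. The remaining terms have three properties.

- **(T1)** $0\le\phi\le1$, and $\phi$ is $3/\mu_j$-Lipschitz for $p$. At any cut, at most four terms of scale $j$ have $\phi\ne0$.
- **(T2)** $\alpha$ is a sum of independent centered variables bounded by two. By (4), $\|\alpha\|_{L^2}\le15\sqrt{\mu_j}$.
- **(T3)** If $\phi(a)\ne0$, then $V(a)>\mu_j$. In particular, $\phi(0)=\phi(K)=0$.

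*Step 4: correcting all scales.* Call the sample *good* if

$$
p(a,b)\le2m(a,b)+2\tau\ \text{ for all cuts},\qquad |\alpha|\le24\sqrt{\mu_j\tau}\ \text{ for all terms}.
$$

A condition of the first kind fails with probability at most $e^{-\tau}$, by the Chernoff bound and $\sqrt{2p\tau}\le p/2+\tau$. A condition of the second kind fails with probability at most $2e^{-\tau}$, by Bernstein's inequality and (T2). There are $O(N^4)$ conditions. For large $C_0$, the sample is thus good with probability at least $1-N^{-2}$.

If the sample is not good, skip to Step 5. Otherwise define, for each term,

$$
\tilde\phi(a)=\min_b\big[\phi(b)+6\,m(a,b)/\mu_j\big].
$$

This function is $6/\mu_j$-Lipschitz for $m$, and $0\le\tilde\phi\le\phi$. Goodness and (T1) give $\phi-\tilde\phi\le6\tau/\mu_j$.

Apply the claim to $f=|\alpha|\tilde\phi$ with $\kappa=6|\alpha|/\mu_j$, moving rightward if $\alpha>0$ and leftward otherwise. This lowers $e$ by $\alpha\tilde\phi$.

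All these moves can be made at once. A group at step $a$ is used only by terms with $\phi(a)\ne0$ or $\phi(a-1)\ne0$. It therefore gives up at most

$$
\sum_{j\ge0}8\cdot6\cdot24\sqrt{\tau/\mu_j}=1 .
$$

Fix the cut $a=ik$, and fix either the state level or the county level. From now on, sums run over the terms with $\phi(a)\ne0$. Each changes the entries of that level at size $i$ by a vector $\Delta$ with

$$
\|\Delta\|_1\le|\alpha|,\qquad\|\Delta\|_\infty\le6|\alpha|/\mu_j .
$$

Set $\Delta=0$ if the sample is not good. For two terms of scales $j\le j'$, (T2) gives

$$
\mathbb E|\langle\Delta,\Delta'\rangle|\le6\,\mathbb E|\alpha\alpha'|/\mu_{j'}\le1350\cdot2^{\,j-j'} .
$$

Summing this bound over pairs gives the first estimate below, and (T3) gives the second:

$$
\mathbb E\Big\|\sum\Delta\Big\|^2=O(\log N),\qquad
\mathbb E\Big\|\sum\Delta\Big\|_1\le\mathbb E\sum|\alpha|\le\sum_{j:\ \mu_j<V^v_i}60\sqrt{\mu_j}\le120\sqrt{V^v_i}. \tag{5}
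$$

*Step 5: removing the remainder.* Let $e'$ be the error that remains. For a good sample, $e'=e-A_0+\sum\alpha(\phi-\tilde\phi)$, and so

$$
|e'(a)|\le|e(a)-A_0(a)|+\sum6\tau|\alpha|/\mu_j .
$$

By (4) and (T2), the right side has $L^2$ norm at most $5\sqrt{\mu_0}+720\,\tau/\sqrt{\mu_0}=O(\sqrt{\log N})$. For other samples $|e'(a)|=|e(a)|\le N$, which adds at most one to the second moment. In all cases $|e'(a)|\le|e(a)|+\sum|\alpha|$. Hence

$$
\mathbb E\,e'(a)^2=O(\log N),\qquad\mathbb E|e'(a)|=O\big(\sqrt{V^v_i}\big). \tag{6}
$$

The current distribution of mass over the steps is non-negative and has the same total as the expected distribution. Move the former onto the latter, matching mass in left-to-right order. Mass crosses cut $a$ in one direction only, in total amount $|e'(a)|$. On either level, the resulting change has both its $\ell_1$ norm and its Euclidean norm at most $|e'(a)|$.

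Let $z$ consist of the resulting cumulative counts at sizes $1,\dots,N$. Its rows are non-negative and non-decreasing, and its county rows sum to $\bar x^v$. Estimates (5) and (6) give the stated bounds. $\square$

**Proof of Lemma 6.** Let $f_r$ be the fractional part of the county total $z^r_N$, and sample bits $I_r$ by Fact 4. Given these bits, draw independent shifts $\theta_r$, uniform on $[1-f_r,1)$ if $I_r=1$ and on $[0,1-f_r)$ otherwise. Each $\theta_r$ is then uniform on $[0,1)$.

Set $\hat x^r_i=\lfloor z^r_i+\theta_r\rfloor$ for the counties, and sum upward. Only the position of $\theta_r$ among $N$ rational thresholds is needed. The result is a table with mean $z$, and each county entry has variance at most $\operatorname{dist}(z^r_i,\mathbb Z)$.

The covariance matrix $\Sigma$ of the bits has zero row sums and non-positive off-diagonal entries. For all reals $a_r$,

$$
\operatorname{Var}\sum_ra_rI_r=\sum_{r<r'}|\Sigma_{rr'}|(a_r-a_{r'})^2\le2\sum_ra_r^2\operatorname{Var}I_r .
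$$

Given the bits, the counties are independent, and the conditional mean of $\hat x^r_i$ is affine in $I_r$. By the law of total variance, each entry of a region has variance at most twice the sum of the variances of its county entries. Each county lies in $L$ regions, which gives the bound. $\square$

**Proof of Theorem 2.** For $L=2$, the only state is the root. The sample in Lemma 4 keeps the integer entry $G$, so it is a table. Its expected cost is at most $d^{*2}$, and hence every table in its support is optimal.

For $L\ge3$, apply Lemma 5 in every nation. The result is a fractional table $z$ that agrees with $\bar x$ above the states, so $\mathbb E\|z-y\|^2=O(qN\log N)$. Lemma 4 and Minkowski's inequality give

$$
\mathbb E\|z-t\|^2\le\big(d^*+C\sqrt{qN\log N}\big)^2
$$

for a large absolute constant $C$.

The states are independent, and the variance of an entry is at most its expected cost. Thus $\sum_{v,i}V^v_i\le d^{*2}$, and $\sum_{v,i}\sqrt{V^v_i}\le\sqrt{qN}\,d^*$ by Cauchy–Schwarz. Since $x$ is integral, $\operatorname{dist}(z^r_i,\mathbb Z)\le|z^r_i-x^r_i|$. Lemmas 5 and 6 now yield

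$$
\mathbb E\|\hat x-t\|^2\le\big(d^*+C\sqrt{qN\log N}\big)^2+2CL\sqrt{qN}\,d^*\le\Big(d^*+C\sqrt{qN}\,\big(\sqrt{\log N}+L\big)\Big)^2 .
$$

Jensen's inequality completes the proof. $\square$

### A.3 Other Queries

**Proof of Theorem 3.** The histogram with cumulative counts $x$ is

$$
\sum_rx^r_N\,\mathbf e_{r,N}+\sum_r\sum_{i<N}x^r_i\,(\mathbf e_{r,i}-\mathbf e_{r,i+1}).
$$

The first sum is fixed by the totals. The vectors $Q(\mathbf e_{r,i}-\mathbf e_{r,i+1})$ are integral, linearly independent, and of $\ell_1$ norm at most one. They are therefore signed unit vectors in distinct coordinates. $\square$

**Proof of Theorem 4.** Let $D$ be a dataset with $T$ groups of every size in every county. Let $D'$ add one person to a group of size one in the first county.

The chain program, Model 3 of [1], ties entries into classes by equalities. Each class consists of one county entry and the ancestor entries that directly follow it, and all of them have the same true value. The last class is fixed to $G$. The remaining constraints are integrality, non-negativity, and inequalities between consecutive classes. In both datasets, the true values start at $T-1$ or more and increase by at least $T-1$ from one class to the next.

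As $T\to\infty$, with probability tending to one, every noise value is smaller than $(T-1)/2$ in absolute value. On this event, optimizing each class separately satisfies all the inequalities. In particular, each singleton class is output at its noisy value.

Consider the size-one entries of the counties that are not the last child of their state. There are $m=|\mathcal R_L|-|\mathcal R_{L-1}|$ of them. Each is a singleton class, can be recovered by summing released counts, and is smaller by one in $D'$ than in $D$.

Let $O$ be the event that all $m$ outputs are at least their true values in $D$, and let $Z$ be one noise variable. As $T\to\infty$,

$$
\frac{\Pr_D[O]}{\Pr_{D'}[O]}\ \longrightarrow\ \left(\frac{\Pr[Z\ge0]}{\Pr[Z\ge1]}\right)^{m}=e^{m\epsilon/L}.
$$

For any $\epsilon'<m\epsilon/L$, the ratio exceeds $e^{\epsilon'}$ once $T$ is large enough. $\square$
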